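\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\vol}{vol}

\title{Correlation clustering with random errors on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A de-duplication system compares a sparse set of candidate pairs, labels each pair as a match or a non-match, and then looks for a clustering that contradicts few labels. Suppose that an $\epsilon$ fraction of the $m$ labels is wrong. For worst-case errors, the Unique Games Conjecture implies that it is NP-hard to contradict fewer than $\Omega(\sqrt\epsilon)\,m$ labels. For random errors, a loss close to $\epsilon m$ was known to be achievable on special graphs, and on graphs of average degree at least $\epsilon^{-1}\log^3 n$.

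We remove all assumptions on the graph. If the false matches occur independently, a polynomial-time algorithm finds a clustering with expected loss $O(\epsilon\log^{7/2}(1/\epsilon))\,m$. This holds for every graph and every target clustering, even if the missed matches are adversarial. The bound is optimal up to the logarithmic factor.

The same algorithm gives two further results. Against the adaptive adversary of Makarychev, Makarychev and Vijayaraghavan it achieves loss $\tilde O(\epsilon^{2/3})\,m$ on every graph. For worst-case errors it achieves loss $\tilde O(\epsilon)\,m$ with $\epsilon^{c}m$ non-adaptive same-cluster queries, for any constant $c$.
\end{abstract}

\section{Introduction}
Finding the records of a database that describe the same entity is a basic step in data cleaning \cite{elmagarmid}. A large database has too many pairs of records to examine them all. A system therefore selects a sparse graph of candidate pairs, and a classifier labels each of its $m$ edges as positive (a match) or negative. The labels are usually inconsistent. Correlation clustering \cite{bansal} resolves this by seeking a clustering that contradicts as few of them as possible.

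The classifier is right most of the time, and one would like this to make clustering easy. Kushagra, Ben-David and Ilyas \cite{kushagra} formalized this as a promise that the labels are close to the target clustering. They showed that exact optimization remains NP-hard under their promise, and that under the Exponential Time Hypothesis it requires a linear number of same-cluster queries. Their graph is complete. On a sparse graph even approximation is hard. Under the promise that $\epsilon m$ labels are wrong, the best loss that can be guaranteed independently of the number $n$ of records is about $\sqrt\epsilon\, m$.

So the number of errors alone does not make the problem tractable. A natural stronger promise is that the errors are random. Makarychev, Makarychev and Vijayaraghavan \cite{mmv} showed that one can then come within a factor $1+\delta$ of the optimum, up to an additive term $O_\delta(n\log^3n)$. This term is negligible on dense graphs. It exceeds $m$ when each record is compared with only a few others.

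We show that randomness of the errors suffices on \emph{every} graph. If false positives are independent and the error rate is at most $\epsilon$, we find a clustering with expected loss
\[
O\big(\epsilon\log^{7/2}(1/\epsilon)\big)\,m .
\]
There is no condition on degrees or expansion, or on the number, sizes or connectivity of the clusters. Relative to the error budget $\epsilon m$, the overhead falls from $1/\sqrt\epsilon$ to $\mathrm{polylog}(1/\epsilon)$.

The difficulty is that a sparse graph has fewer errors than vertices. A clustering then has enough freedom to fit the noise, and uniform convergence over all clusterings fails. Our algorithm has three steps.
\begin{enumerate}
\item It adds noise, by turning a few random negative edges into positive \emph{decoys}. Decoys cannot be told apart from real false positives, except by the algorithm that planted them. They serve as a labelled sample of the edges that ought to be cut.
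\item It fits a density $\sigma$ to this sample by maximum likelihood. The density is built from short random walks in a contracted graph. It has a short description, so it generalizes to the real false positives.
\item It solves a semidefinite program in which edge $h$ has conductance $1/\sigma_h$. The usual rounding loses a square root in a Cauchy--Schwarz step. With these conductances that step is almost lossless.
\end{enumerate}
The last two steps need only a sample of cut edges. Such a sample can also be obtained under adaptive noise, at a higher price, or from a same-cluster oracle. This gives our other two results.

\subsection{Related Work}
Bansal, Blum and Chawla \cite{bansal} introduced correlation clustering. On complete graphs it can now be approximated within a factor slightly below $4/3$ \cite{azizeddin}. On general graphs it is equivalent to multicut and has an $O(\log n)$-approximation \cite{cgw,demaine}. If the optimum is $\epsilon m$, semidefinite programming gives loss $\tilde O(\sqrt\epsilon)\,m$ \cite{cgw}.

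Random errors have been studied on complete graphs \cite{bansal,mathieu}, on random graphs \cite{chen}, and, for two clusters, on grids and expanders \cite{globerson}. The closest work is \cite{mmv}, which allows an arbitrary graph and lets an adversary relabel a random set of edges. Its guarantee is stronger than ours when $\epsilon m\gg n\log^3n$, and it allows edge costs. Our results cover the sparse range that it leaves open.

Same-cluster queries were introduced in \cite{ashtiani}. For correlation clustering on complete graphs, \cite{ailon} gives an approximation scheme for a bounded number of clusters, and \cite{saha} finds the optimum with at most twice as many queries as its loss. The positive result of \cite{kushagra} uses sampled pairs to choose from a \emph{given} class of clusterings of small VC-dimension. Our second step also learns from sampled pairs, but it constructs its own class, which works for every target. Cut problems with predictions on the vertices are studied in \cite{cohenaddad,ghoshal}.

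We borrow several tools. The contraction in Lemma~\ref{lem:cells} adapts the well-linked decompositions of R\"acke \cite{racke} and Chuzhoy \cite{chuzhoy}. Finding a small sparse cut from a walk that fails to spread is standard \cite{ls,abs}. Bounding overfitting by the information revealed about a random subsample follows \cite{steinke}. Lemma~\ref{lem:adaptive} adapts the second moment proof of the spread lemma \cite{mnsz}.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:noisy} defines the error models, recalls the worst-case barrier and states our results. Section~\ref{sec:sampling} shows how to obtain a sample of cut edges in each model. Section~\ref{sec:algorithm} turns any such sample into a clustering. Section~\ref{sec:conclusion} discusses what remains open. The appendices contain two deferred proofs and the published results that we use.

\section{Preliminaries}
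\label{sec:prelim}
Let $G=(X,E)$ be a graph with $n$ vertices and $m$ edges. Parallel edges are allowed. There are no loops or isolated vertices, so $n\le 2m$. The labels partition $E$ into positive edges $E^+$ and negative edges $E^-$. A clustering $C$ is a partition of $X$, and $C(x)$ is the cluster containing $x$.

\begin{definition}[Correlation loss \cite{bansal}]
The loss $L(C)$ is the number of positive edges that join different clusters of $C$, plus the number of negative edges that lie inside clusters of $C$.
\end{definition}

Fix an unknown target clustering $C^*$. An edge is a \emph{cross edge} if it joins different clusters of $C^*$. Write $E_\times$ for the set of cross edges. A \emph{false positive} is a positive cross edge. A \emph{false negative} is a negative edge that is not a cross edge, and $N$ denotes the set of these. Thus $L(C^*)$ is the number of wrong labels.

\begin{definition}[Same-cluster oracle \cite{ashtiani}]
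On input $x,x'\in X$, the $C^*$-oracle reports whether $C^*(x)=C^*(x')$.
\end{definition}

The graph $G$ and the target $C^*$ are always arbitrary and fixed. Expectations are over the labels and the coins of the algorithm. Constants in $O(\cdot)$ are absolute. As usual, we treat convex programs as solved exactly; inverse-polynomial accuracy suffices throughout.

\section{Noisy Correlation Clustering}
\label{sec:noisy}

\begin{definition}[Independent errors]
The labels have \emph{independent errors of rate $\epsilon$} if each cross edge $e$ is positive independently, with an unknown probability $p_e\le\epsilon$. The set $N$ is arbitrary. It may be random, provided it is independent of the false positives.
\end{definition}

\begin{definition}[Adaptive errors]
The labels have \emph{adaptive errors of rate $\epsilon$} if the set $Q$ of wrongly labelled edges satisfies $\Prob[S\subseteq Q]\le\epsilon^{|S|}$ for every $S\subseteq E$.
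\end{definition}

The first model includes flipping every label independently with probability $\epsilon$. The second includes the model of \cite{mmv}. There each edge is marked independently with probability $\epsilon$, and an adversary who sees all the marks then labels the marked edges.

\subsection{Worst-case errors are hard}
The following standard reduction shows what is lost without randomness. It assumes the Unique Games Conjecture \cite{khot}, a proof of which appears in the recent preprint \cite{openai}.

\begin{prop}
\label{prop:hard}
Assume the Unique Games Conjecture. For every sufficiently small constant $\epsilon>0$, it is NP-hard to find a clustering with loss at most $\sqrt\epsilon\,m/8$, even under the promise that there are no false negatives and at most $\epsilon m$ false positives.
\end{prop}
\begin{proof}
Take a Max-Cut instance with $m_0$ edges from Theorem~\ref{thm:kkmo}. Create records $v,\bar v$ for each vertex $v$. For each edge $uv$, add positive edges $u\bar v,\bar uv$ and negative edges $u\bar u,v\bar v$. So $m=4m_0$. A cut defines two clusters, with $v$ on its own side and $\bar v$ on the other. Its only errors are two false positives for each uncut edge.

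Conversely, order the clusters of any clustering $C$, and put $v$ on the first side if $C(v)$ precedes $C(\bar v)$. If $C$ agrees with all four labels created for $uv$, then $uv$ is cut. So at most $L(C)$ edges are uncut.
\end{proof}

\subsection{Guarantees for random errors and for an oracle}
In the following theorems $\epsilon\in(0,1/2]$ is given to the algorithm, which is randomized and runs in polynomial time.

\begin{theorem}[Main theorem]
\label{thm:independent}
Suppose that the labels have independent errors of rate $\epsilon$, and let $B=\epsilon|E_\times|+\E|N|$. There is an algorithm whose output $C$ satisfies
\[
\E\,L(C)=O\big(B\log^{7/2}(2m/B)\big).
\]
In particular, if $\E|N|\le\epsilon m$, then $\E\,L(C)=O(\epsilon\log^{7/2}(1/\epsilon))\,m$.
\end{theorem}

If $p_e=\epsilon$ for all $e$, then $B$ is exactly the expected loss of the target. The bound is tight up to the logarithmic factor. Indeed, let $G$ consist of disjoint triangles, each with two cross edges. With probability $2\epsilon(1-\epsilon)$ a triangle has exactly one negative edge, and then every clustering errs on it.

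\begin{theorem}
\label{thm:adaptive}
Suppose that the labels have adaptive errors of rate $\epsilon$. There is an algorithm whose output $C$ satisfies $\E\,L(C)=O(\epsilon^{2/3}\log^{7/2}(1/\epsilon))\,m$.
\end{theorem}

\begin{theorem}
\label{thm:oracle}
Suppose that the labels are arbitrary subject to $L(C^*)\le\epsilon m$, and let $q\in(0,1]$. There is an algorithm that sends each positive edge to the $C^*$-oracle independently with probability $q$, makes no other queries, and outputs $C$ with
\[
\E\,L(C)=O\Big(\epsilon\log^{7/2}\frac1{\epsilon q}\Big)\,m .
\]
\end{theorem}

\section{Sampling cross edges}
\label{sec:sampling}
Each of the three theorems starts from a set $E_1$ of edges that is close to $E^+$, together with a subset $Z\subseteq E_1$ of flagged edges. Let
\[
K=E_1\cap E_\times .
\]
We need $Z$ to look like a random sample of $K$, even to an observer who is told a small amount about $Z$.

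\begin{definition}[$(\beta,\theta)$-sample]
\label{defn:sample}
A random pair $(E_1,Z)$ with $Z\subseteq E_1\subseteq E$ is a \emph{$(\beta,\theta)$-sample} if the following hold.
\begin{enumerate}
\item[(S1)] Each of $\E|K|$, $\E|N|$ and $\E|E^+\setminus E_1|$ is at most $\beta m$, and $\E|Z|\le\theta\beta m$.
\item[(S2)] Let $I$ be any function of $(E_1,Z)$ that takes at most $M$ values. Call $e\in K$ \emph{exposed} if $\Prob[e\in Z\mid E_1,I]<\theta$. Then the expected number of exposed edges is at most $\beta^2m+\theta^{-2}\ln M$.
\end{enumerate}
\end{definition}

The next theorem is proved in Section~\ref{sec:algorithm}. In this section we deduce our three results from it.

\begin{theorem}
\label{thm:core}
Let $\beta,\theta\in(0,1/2]$. Given the labelled graph, these parameters and a $(\beta,\theta)$-sample, one can find in randomized polynomial time a clustering $C$ with
\[
\E\,L(C)=O\Big(\beta\log^{7/2}\frac1{\beta\theta}\Big)\,m .
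\]
\end{theorem}

Whenever a value of $\beta$ chosen below exceeds $1/2$, the bound to be proved is trivial, since $L(C)\le m$.

\subsection{Sampling with independent errors or an oracle}

\begin{lem}
\label{lem:independent}
Suppose that, conditioned on $E_1$, the events $\{e\in Z\}$ for $e\in K$ are independent and have probability at least $2\theta$. Then (S2) holds for every $\beta$.
\end{lem}
\begin{proof}
Condition on $E_1$ and let $\xi_e$ indicate $e\in Z$. The mutual information between $I$ and $(\xi_e)_{e\in K}$ is at most $\ln M$. By independence, it is at least the sum over $e$ of the mutual information between $I$ and $\xi_e$. Each summand is the expected relative entropy of the law of $\xi_e$ given $I$ with respect to its prior law. By Pinsker's inequality, this relative entropy is at least $2\theta^2$ when $e$ is exposed. So at most $\ln M/(2\theta^2)$ edges are exposed in expectation.
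\end{proof}

\begin{algorithm}[h]
\caption{Planting decoys}
\label{alg:decoys}
\KwIn{The labelled graph and the rate $\epsilon$.}
Put each negative edge in $Z$ independently with probability $\epsilon$.\\
Output $E_1=E^+\cup Z$ and $Z$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
Run Algorithm~\ref{alg:decoys}. Different cross edges behave independently of each other and of all other edges. For a cross edge $e$,
\[
\Prob[e\in Z\mid e\in E_1]=\frac{(1-p_e)\epsilon}{(1-p_e)\epsilon+p_e}\ge\frac{1-\epsilon}{2-\epsilon}\ge\frac13 .
\]
Also $\E|K|\le2B$, $\E|Z|\le B$ and $E^+\subseteq E_1$. By Lemma~\ref{lem:independent} we have a $(\beta,1/6)$-sample for every $\beta\ge6B/m$.

The algorithm does not know $B$. It applies Theorem~\ref{thm:core} with every power of two $\beta\in[1/m,1/2]$. It also runs the algorithm of Theorem~\ref{thm:logn}, which covers the case $B<1$. It returns the clustering of least loss.
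\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $E_1=E^+$, and let $Z$ be the queried edges that turn out to be cross edges. Then $\E|Z|\le q\epsilon m$. By Lemma~\ref{lem:independent} this is a $(2\epsilon,q/2)$-sample.
\end{proof}

\subsection{Sampling with adaptive errors}
An adaptive adversary can correlate errors of both kinds, so we add noise to both labels. Let $p=\epsilon^{2/3}$. Choose $D\subseteq E$ by including each edge independently with probability $p$. Put $E_1=E^+\triangle D$ and $Z=D\cap E^-$.

\begin{lem}
\label{lem:adaptive}
If the errors are adaptive of rate $\epsilon$ and $p\le1/2$, then $(E_1,Z)$ is a $(4p,1/2)$-sample.
\end{lem}
\begin{proof}
Property (S1) follows from $\E|Q|\le\epsilon m\le pm$ and $\E|D|=pm$.

Put $Y=Q\triangle D$. Since $C^*$ is fixed, $Y$ and $E_1$ determine each other. An edge of $K$ lies in $Z$ exactly when it does not lie in $Q$. Let $Q'$ be a conditionally independent copy of $Q$ given $(Y,I)$. An exposed edge lies in $Q\cap Q'$ with conditional probability at least $1/4$. So the expected number of exposed edges is at most $4\,\E|Q\cap Q'|$.

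Let $\mu$ be the law of $D$. Define
\[
\Lambda_S(y)=\frac{\mu(y\triangle S)}{\mu(y)},\qquad \Lambda(y)=\sum_S\Prob[Q=S]\,\Lambda_S(y).
\]
Then $Y$ has law $\Lambda\mu$. Let $\kappa$ be the conditional probability, given $Y$, of the observed value of $I$. By Bayes' rule,
\[
\Prob[Q'=S\mid Y,I]\le\frac{\Prob[Q=S]\,\Lambda_S(Y)}{\Lambda(Y)\,\kappa}.
\]
For fixed $Q$ and $S$, the expectation $\E_D\,\Lambda_S(Q\triangle D)$ is a product over the edges of $S$. An edge outside $Q$ contributes $1$. An edge of $Q$ contributes $\frac{(1-p)^2}p+\frac{p^2}{1-p}\le\frac1p$. Let $Q''$ be an unconditionally independent copy of $Q$. Then
\[
\E\big[\Lambda(Y)\,\kappa\,\exp(|Q\cap Q'|)\big]\le\E\,(3/p)^{|Q\cap Q''|}\le\sum_{S\subseteq E}(3/p)^{|S|}\,\Prob[S\subseteq Q]^2\le(1+3\epsilon^2/p)^m .
\]
Take logarithms and apply Jensen's inequality. We have $\E\ln\Lambda(Y)\ge0$, because it is a relative entropy. We have $\E\ln\kappa\ge-\ln M$, because it is minus a conditional entropy of $I$. Hence
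\[
\E|Q\cap Q'|\le3\epsilon^2m/p+\ln M=3p^2m+\ln M .
\]
So at most $12p^2m+4\ln M$ edges are exposed in expectation, which gives (S2).
\end{proof}

Theorem~\ref{thm:adaptive} follows from Lemma~\ref{lem:adaptive} and Theorem~\ref{thm:core}.

\section{Clustering from a sample of cross edges}
\label{sec:algorithm}
We now prove Theorem~\ref{thm:core}. By (S1),
\begin{equation}
\label{eqn:target}
\E\,L(C^*)\le\E\big[|N|+|K|+|E^+\setminus E_1|\big]\le3\beta m .
\end{equation}
If $\beta\theta\le1/m$, the $O(\log n)$-approximation of Theorem~\ref{thm:logn} already gives the result. So assume $\beta\theta>1/m$, and set
\[
\delta=1/\lceil(\beta\theta)^{-2}\rceil,\qquad s=\delta^{-5},\qquad t=\lceil128\ln s\rceil .
\]
Note that $\log s=O(\log\frac1{\beta\theta})$.

\begin{algorithm}[h]
\caption{Clustering from a sample}
\KwIn{The labelled graph and a $(\beta,\theta)$-sample $(E_1,Z)$.}
Partition $X$ into cells by Lemma~\ref{lem:cells}, using $E_1$ but not $Z$.\\
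Fit a density $\sigma$ to $Z$ by maximizing \eqref{eqn:mle}.\\
Minimize \eqref{eqn:sdp}, in which edge $h$ has conductance $1/\sigma_h$.\\
Round the solution as in Section~\ref{sec:rounding}.
\end{algorithm}

\subsection{Cells and walks}
We want short random walks to spread widely. This fails in parts of the graph that look like paths or grids, so we contract those parts.

Given a set $F\subseteq E_1$ and a partition of $X$ into \emph{cells}, let $H$ be the multigraph whose vertices are the cells and whose edges are the edges of $E_1\setminus F$ between different cells. Degrees refer to $H$. A cell is \emph{active} if its degree is positive. Let $P$ be the lazy random walk on the active cells. It stays put with probability $1/2$, and otherwise follows a uniformly random incident edge.

\begin{lem}
\label{lem:cells}
From $(X,E_1)$ one can compute in polynomial time a set $F$ and a partition into cells with the following properties, for some $\eta=O(\log^2s)$ with $\eta\ge1$.
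\begin{enumerate}
\item[(a)] $|F|\le2\beta m$, and every cell has at most $s^3$ vertices.
\item[(b)] Each active cell $u$ has a probability distribution $\rho_u$ on its vertices. Each edge of $H$ at $u$ has an associated random path of $E_1$-edges inside $u$. The path starts at the endpoint of that edge in $u$, and its last vertex has law $\rho_u$. Every edge lies on at most $\eta$ of these paths in expectation.
\item[(c)] For every active cell $u$, $\sum_aP^t(u,a)^2/\deg(a)\le4/s$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:cells}. All these objects are functions of $E_1$ alone. Sums over $h$ below range over the edges of $H$.

Let $h$ join the cells $u$ and $v$. Its \emph{route} consists of $h$ and its two paths from (b). Let $r_e(h)$ be the probability that the route contains $e$. The \emph{trajectory} of $h$ consists of $h$ and the edges traversed by two independent $t$-step walks from $u$ and $v$, counted with multiplicity. For $e\in E_1$ and $S\subseteq E_1$, define
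\[
\phi_e(h)=\E\sum_{h'\text{ in the trajectory of }h}r_e(h'),\qquad\phi_S(h)=\sum_{e\in S}\phi_e(h).
\]
The algorithm can compute these numbers. Put $A=(t+1)\eta=O(\log^3s)$.

The next definitions are used only in the analysis. For an active cell $u$, let $\lab(u)$ be a cluster of $C^*$ with the largest $\rho_u$-measure. Let $h$ have endpoints $x\in u$ and $x'\in v$. Call $h$ \emph{faulty} unless
\[
\lab(u)=C^*(x)=C^*(x')=\lab(v).
\]
Let $y_h$ be the probability that the two walks in the trajectory of $h$ end in cells with different labels.

\begin{lem}
\label{lem:phi}
For every $e\in E_1$, $\sum_h\phi_e(h)\le A$. For every $h$, the trajectory of $h$ contains a faulty edge with probability at most $2\phi_K(h)$. In particular, $y_h\le2\phi_K(h)$.
\end{lem}
\begin{proof}
Over all $h$, exactly $\deg(u)$ walks start from each cell $u$. The degree measure is stationary, so at each step these walks traverse a given edge $h'$ once in expectation. Thus $h'$ occurs $t+1$ times in expectation in all the trajectories together. Since $\sum_{h'}r_e(h')\le\eta$, the first claim follows.

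Let $h'$ be faulty, with endpoints $x\in u$ and $x'\in v$. If $C^*(x)\ne C^*(x')$, then $h'\in K$. Otherwise we may assume $C^*(x)\ne\lab(u)$. Then $\rho_u(C^*(x))\le1/2$, so the path from $x$ leaves $C^*(x)$ with probability at least $1/2$. In both cases $\sum_{e\in K}r_e(h')\ge1/2$. The second claim follows from Markov's inequality. Finally, if the trajectory has no faulty edge, then all cells on it have the same label.
\end{proof}

\subsection{Estimating where the cross edges lie}
Assign a unit vector $U_a\in\mathbb R^n$ to each active cell $a$. Let $\bar U_u=\sum_aP^t(u,a)U_a$. For $h$ joining $u$ and $v$, define
\[
\sigma_h=\beta+1-\langle\bar U_u,\bar U_v\rangle\ \ge\ \beta .
\]
The algorithm chooses the vectors to maximize the Poisson log-likelihood
\begin{equation}
\label{eqn:mle}
\sum_h\Big(\frac{\phi_Z(h)}\theta\ln\sigma_h-\sigma_h\Big).
\end{equation}
This is a concave function of the Gram matrix. We use a deterministic solver, so the vectors are a function of $(E_1,Z)$. From now on $\sigma$ denotes the maximizer.

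\begin{lem}
\label{lem:mle}
$\displaystyle\E\Big[\sum_h\sigma_h+\frac1\theta\sum_h\frac{\phi_Z(h)\,y_h}{\sigma_h}\Big]\le4A\beta m$.
\end{lem}
\begin{proof}
Give each cluster of $C^*$ its own coordinate vector, and give each active cell the vector of its label. This feasible solution has $\sigma^*_h=\beta+y_h$. By optimality, the derivative of \eqref{eqn:mle} at $\sigma$ in the direction of $\sigma^*$ is nonpositive:
\[
\sum_h\Big(\frac{\phi_Z(h)}{\theta\sigma_h}-1\Big)(\sigma^*_h-\sigma_h)\le0 .
\]
Rearranging and using Lemma~\ref{lem:phi},
\[
\sum_h\sigma_h+\frac1\theta\sum_h\frac{\phi_Z(h)\,\sigma_h^*}{\sigma_h}\le\frac1\theta\sum_h\phi_Z(h)+\sum_h\sigma^*_h\le\frac{A|Z|}\theta+2A|K|+\beta m .
\]
Now use $y_h\le\sigma^*_h$ and (S1).
\end{proof}

Lemma~\ref{lem:mle} concerns the sample $Z$, and we need the same bound for all of $K$. The link is that $\sigma$ can be described approximately with very few bits.

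\begin{lem}
\label{lem:compress}
There is a random seed $R$, independent of the labels and the sample, with the following properties. For each value of $R$ there are a function $I$ of $(E_1,Z)$ taking at most $M_R$ values, and numbers $\tilde\sigma_h\ge\beta$ that depend only on $(R,E_1,I)$. Moreover $\E_R\ln M_R\le2\delta m$, and for every $(E_1,Z)$ and every $h$,
\[
\E_R|\tilde\sigma_h-\sigma_h|\le8\delta .
\]
\end{lem}

The proof is in Appendix~\ref{app:compress}. It is the only place where Lemma~\ref{lem:cells}(c) is used.

\begin{lem}
\label{lem:energy}
$\displaystyle\E\sum_h\frac{y_h^2}{\sigma_h}\le22A\beta m$.
\end{lem}
\begin{proof}
For $e\in E_1$ put
\[
g_e=\sum_h\frac{\phi_e(h)\,y_h}{\sigma_h},\qquad\tilde g_e=\sum_h\frac{\phi_e(h)\,y_h}{\tilde\sigma_h}.
\]
Both lie in $[0,A/\beta]$. Since $\delta\le\beta^2\theta^2\le\beta^2/4$, Lemma~\ref{lem:compress} gives
\begin{equation}
\label{eqn:transfer}
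\E_R|g_e-\tilde g_e|\le8\delta A/\beta^2\le2A .
\end{equation}
Fix $R$, and let $T\subseteq K$ be the set of edges exposed by the corresponding function $I$. The sets $K,T$ and the numbers $\tilde g_e$ are determined by $(E_1,I)$. Therefore
\[
\E\sum_{e\in Z}\tilde g_e\ge\E\sum_{e\in K}\Prob[e\in Z\mid E_1,I]\,\tilde g_e\ge\theta\,\E\sum_{e\in K\setminus T}\tilde g_e .
\]
Now average over $R$. By (S2), $\E|T|\le\beta^2m+2\delta m/\theta^2\le3\beta^2m$. Hence
\[
\E\sum_{e\in K}\tilde g_e\le\frac1\theta\,\E\sum_{e\in Z}\tilde g_e+3A\beta m .
\]
By \eqref{eqn:transfer} and (S1), replacing $\tilde g$ by $g$ changes each side by at most $2A\beta m$. Lemma~\ref{lem:mle} gives $\frac1\theta\E\sum_{e\in Z}g_e\le4A\beta m$. So $\E\sum_{e\in K}g_e\le11A\beta m$. Finally, $y_h\le2\phi_K(h)$ implies $\sum_hy_h^2/\sigma_h\le2\sum_{e\in K}g_e$.
\end{proof}

\subsection{The reweighted relaxation and its rounding}
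\label{sec:rounding}
The second program has a vector $W_u$ for every cell and a number $z_x\in[0,1]$ for every record. Setting $z_x=1$ means that $x$ is detached from its cell and clustered locally. Write $[x]$ for the cell of $x$, and $E_{\rm in}$ for the edges of $E_1$ that lie inside cells. We minimize
\begin{equation}
\label{eqn:sdp}
\begin{split}
\Psi={}&\sum_{h=xx'\in E(H)}\Big(\frac{\|W_{[x]}-W_{[x']}\|^2}{\sigma_h}+z_x+z_{x'}\Big)+\sum_{xx'\in E_{\rm in}}|z_x-z_{x'}|\\
&+\sum_{xx'\in E^-}\Big(1-z_x-z_{x'}-\|W_{[x]}-W_{[x']}\|^2\Big)_+ ,
\end{split}
\end{equation}
where $(a)_+=\max(a,0)$. This is a semidefinite program in $z$ and the Gram matrix of $W$.

\begin{lem}
\label{lem:sdp}
The minimum of \eqref{eqn:sdp} has expectation $O(A\beta m)$.
\end{lem}
\begin{proof}
We exhibit a solution. For an active cell $u$, let $W_u$ be the law of $\lab(a)$ when $a\sim P^t(u,\cdot)$. It is a probability vector indexed by the clusters of $C^*$. For the other cells let $W_u=0$. Put $z_x=0$ if the $C^*(x)$-coordinate of $W_{[x]}$ is at least $0.9$, and $z_x=1$ otherwise.

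Let $h$ have endpoints $x\in u$ and $x'\in v$. By convexity of the norm, $\|W_u-W_v\|\le\sqrt2\,y_h$. So the terms involving $\sigma$ sum to at most $2\sum_hy_h^2/\sigma_h$.

If $z_x=1$, the walk from $u$ ends in a cell with label different from $C^*(x)$ with probability more than $0.1$. When it does, the trajectory of $h$ contains a faulty edge. By Lemma~\ref{lem:phi}, $z_x\le20\phi_K(h)$, and likewise for $x'$. So the terms $z_x+z_{x'}$ sum to at most $40A|K|$.

Two records in the same cell and the same target cluster have the same value of $z$. So the second sum in \eqref{eqn:sdp} is at most $|K|$.

If $xx'$ is a cross edge and $z_x=z_{x'}=0$, then $W_{[x]}$ and $W_{[x']}$ differ by at least $0.8$ in two coordinates. Their squared distance exceeds $1$. So cross edges contribute nothing to the last sum, which is at most $|N|$.

The lemma now follows from Lemma~\ref{lem:energy} and (S1).
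\end{proof}

We round an optimal solution $(W,z)$ as follows.
\begin{enumerate}
\item Choose $\tau$ uniformly from $(0,1/4)$. Call $x$ \emph{detached} if $z_x>\tau$, and \emph{attached} otherwise.
\item Independently, partition the cells by applying Lemma~\ref{lem:euclid} to the vectors $W_u$. The attached records in each class of this partition form one cluster.
\item For each cell, apply Theorem~\ref{thm:logn} to the labelled subgraph of $G$ that it induces. Restrict this \emph{local clustering} to the detached records of the cell, and output the resulting clusters.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We bound the errors of the output by type.

\emph{Discarded edges.} We count every edge of $F\cup(E^+\setminus E_1)$ as an error. There are at most $3\beta m$ of these in expectation.

\emph{Edges with both endpoints detached and in the same cell.} An error on such an edge is also an error of the local clustering. Cells have at most $s^3$ vertices, so the local clusterings make $O(\log s)\,L(C^*)$ errors in total. By \eqref{eqn:target}, this is $O(\beta m\log s)$ in expectation.

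\emph{Other positive edges in $E_{\rm in}$.} Such an edge $xx'$ is cut only if exactly one endpoint is detached. This has probability at most $4|z_x-z_{x'}|$.

\emph{Positive edges of $H$.} An edge $h=xx'$ is cut only if an endpoint is detached or the two cells are separated in Step 2. The first event has probability at most $4(z_x+z_{x'})$. The second has probability at most $O(\sqrt{\log(1/\beta)})$ times
\[
\|W_{[x]}-W_{[x']}\|\le\frac12\Big(\frac{\|W_{[x]}-W_{[x']}\|^2}{\sigma_h}+\sigma_h\Big).
\]

\emph{Other negative edges.} Such an edge $xx'$ can be an error only if both endpoints are attached, which requires $z_x+z_{x'}\le1/2$. If $\|W_{[x]}-W_{[x']}\|<1/2$, the edge then contributes at least $1/4$ to $\Psi$. Otherwise Step 2 puts the two cells together with probability at most $\beta$.

Adding these bounds,
\[
\E\,L(C)\le O\big(\sqrt{\log(1/\beta)}\big)\cdot\E\Big[\Psi+\sum_h\sigma_h\Big]+O(\beta m\log s).
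\]
By Lemmas~\ref{lem:mle} and~\ref{lem:sdp}, this is $O(A\sqrt{\log(1/\beta)})\,\beta m=O(\beta\log^{7/2}\frac1{\beta\theta})\,m$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
A promise that few labels are wrong leaves a square-root gap in correlation clustering on sparse graphs. We showed that independence of the false positives reduces this gap to a polylogarithmic factor on every graph. A small number of random same-cluster queries has the same effect.

The results have three limitations. We do not know whether the factor $\log^{7/2}(1/\epsilon)$ can be replaced by a constant; for $\epsilon$ below about $\exp(-\log^{2/7}n)$, the worst-case $O(\log n)$-approximation is still better. For adaptive errors we do not know whether the exponent $2/3$ can be raised to $1$. Finally, our edges have unit weight, and our benchmark is the error budget of the labels, which can exceed the optimal loss.

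\appendix
\section{Cells and walks}
\label{app:cells}
We prove Lemma~\ref{lem:cells}. We work in the graph $(X,E_1\setminus F)$ for the current set $F$. The \emph{boundary} of a vertex set consists of the edges that leave it. Put $\gamma=1/(4\log_2s)\le1/5$ and $\eta=c_0\log_2(2s)/\gamma$, where $c_0$ is the constant of Theorem~\ref{thm:lr}. Call a vertex set \emph{linked} if its boundary is empty, or if its boundary edges have paths as in Lemma~\ref{lem:cells}(b).

\begin{lem}
\label{lem:split}
A vertex set with $b\le s$ boundary edges can be partitioned in polynomial time into linked sets, with at most $b/2$ edges between different parts.
\end{lem}
\begin{proof}
If $b=0$, keep the set whole. Otherwise let $\pi(x)$ be the number of boundary edges at $x$, and apply Theorem~\ref{thm:lr} to the induced subgraph.

If we obtain a flow, the set is linked. Indeed, take $\rho=\pi/b$, and share the flow leaving $x$ equally among the $\pi(x)$ boundary edges at $x$.

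Otherwise we obtain two parts, of $\pi$-weights $1\le b_1\le b_2$, with at most $\gamma b_1$ edges between them. Part $i$ has at most $b_i+\gamma b_1\le b$ boundary edges. We recurse on both parts.

We claim that the boundaries of the final parts have total size at most $b^{1+4\gamma}$. This follows by induction on the number of vertices, because
\[
(b_1+b_2)^{1+4\gamma}-(b_2+\gamma b_1)^{1+4\gamma}\ge(1+4\gamma)(1-\gamma)\,b_1b_2^{4\gamma}\ge(1+\gamma)^2b_1^{1+4\gamma}\ge(b_1+\gamma b_1)^{1+4\gamma}.
\]
The last two inequalities use $\gamma\le1/5$. As $b^{4\gamma}\le2$, the total is at most $2b$. It counts each original boundary edge once and each edge between parts twice.
\end{proof}

For a set $S$ of cells, let $\vol(S)$ be the sum of their degrees and let $\partial S$ be the set of edges of $H$ that leave $S$.

\begin{lem}
\label{lem:sweep}
If Lemma~\ref{lem:cells}(c) fails for an active cell $u$, then one can find in polynomial time a nonempty set $S$ of active cells with $\vol(S)\le s$ and $|\partial S|\le\vol(S)/4$.
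\end{lem}
\begin{proof}
For a function $f$ on the active cells, write $\|f\|^2=\sum_a\deg(a)f(a)^2$ and $\mc E(f)=\sum_{ab\in E(H)}(f(a)-f(b))^2$. The operator $P$ is self-adjoint for this norm and has spectrum in $[0,1]$. Hence $\|Pf\|^2\le\langle f,Pf\rangle=\|f\|^2-\mc E(f)/2$.

Let $f_j(a)=P^j(u,a)/\deg(a)$. Then $f_{j+1}=Pf_j$, $\|f_0\|^2\le1$ and $\|f_t\|^2>4/s$. By the choice of $t$, some $j<t$ has $\|f_{j+1}\|^2\ge(1-\frac1{128})\|f_j\|^2$. For $f=f_j$ we get $\mc E(f)\le\|f\|^2/64$ and $\|f\|^2>4/s$.

Let $g=(f-1/s)_+$. Since $\sum_a\deg(a)f(a)=1$, the support of $g$ has volume at most $s$. Also $\|g\|^2\ge\|f\|^2-2/s\ge\|f\|^2/2$, so $\mc E(g)\le\mc E(f)\le\|g\|^2/32$. By Cauchy--Schwarz,
\[
\sum_{ab\in E(H)}|g(a)^2-g(b)^2|\le\sqrt{2\,\mc E(g)}\,\|g\|\le\|g\|^2/4 .
\]
For $S_\tau=\{a:g(a)^2>\tau\}$, this says $\int_0^\infty|\partial S_\tau|\,d\tau\le\frac14\int_0^\infty\vol(S_\tau)\,d\tau$. So some nonempty $S_\tau$ is as required.
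\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Start with $F=\emptyset$ and singleton cells. We maintain that every cell is linked and that every active cell has at most $s/\beta$ vertices.

While (c) fails, take $S$ from Lemma~\ref{lem:sweep}. Let $X_S$ be the union of its cells and let $b=|\partial S|$. There are at most $s$ cells in $S$, so $|X_S|\le s^2/\beta\le s^3$.
\begin{itemize}
\item If $|X_S|>s/\beta$, add $\partial S$ to $F$ and make $X_S$ a single inactive cell. The neighbouring cells remain linked. They keep their distributions and drop the paths of the deleted edges.
\item Otherwise, replace the cells of $S$ by the partition of $X_S$ from Lemma~\ref{lem:split}.
\end{itemize}
Before the step, $H$ had $(\vol(S)-b)/2\ge\frac38\vol(S)$ edges inside $S$. Afterwards it has at most $b/2\le\frac18\vol(S)$ edges inside $X_S$. No other edges are added to $H$. So the process stops after at most $m$ steps, and then (b) and (c) hold.

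In the first case we delete at most $s<\beta|X_S|$ edges, and $X_S$ is never touched again. Hence $|F|\le\beta n\le2\beta m$, which gives (a).
\end{proof}

\section{Compressing the estimate}
\label{app:compress}
\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $k=\delta^{-2}$ and $\lambda=\delta^3$. The seed $R$ has two independent parts. The first selects each of the $2m$ edge ends of $G$ independently with probability $\lambda$. The second consists of $k$ independent uniformly random hyperplanes through the origin of $\mathbb R^n$.

The \emph{code} of an active cell $a$ is the $k$-bit string recording the side of each hyperplane on which $U_a$ lies. For each selected end, $I$ lists the code of the cell containing it, or a default string if that cell is inactive. Thus $\log_2M_R$ is $k$ times the number of selected ends, and $\E_R\ln M_R\le2m\lambda k=2\delta m$.

Let $n_a$ be the number of selected ends of edges of $H$ in the active cell $a$. Put
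\[
\omega_{ua}=\frac{n_a}{\lambda\deg(a)}\,P^t(u,a).
\]
For fixed $u$ these variables are independent, with means $P^t(u,a)$. By Lemma~\ref{lem:cells}(c), their variances sum to at most $4/(\lambda s)=4\delta^2$. Setting $\hat U_u=\sum_a\omega_{ua}U_a$, we obtain
\[
\E_R\|\hat U_u-\bar U_u\|^2\le4\delta^2,\qquad\E_R\Big(\sum_a\omega_{ua}\Big)^2\le1+4\delta^2\le2 .
\]
Since $\|\bar U_u\|\le1$, Cauchy--Schwarz gives, for all active $u,v$,
\begin{equation}
\label{eqn:landmarks}
\E_R\big|\langle\hat U_u,\hat U_v\rangle-\langle\bar U_u,\bar U_v\rangle\big|\le4\delta+4\delta^2 .
\end{equation}

Let $d_{ab}$ be the fraction of bits on which the codes of $a$ and $b$ differ. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ \cite{gw}. So $\pi d_{ab}$ is an unbiased estimate of that angle, with standard deviation at most $\pi/(2\sqrt k)$. The cosine is $1$-Lipschitz, so
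\[
\E_R\big|\cos(\pi d_{ab})-\langle U_a,U_b\rangle\big|\le\pi\delta/2 .
\]

For $h$ joining $u$ and $v$, define
\[
\tilde\sigma_h=\beta+\Big(1-\sum_{a,b}\omega_{ua}\,\omega_{vb}\cos(\pi d_{ab})\Big)_+ .
\]
Only cells with $n_a>0$ contribute, so $\tilde\sigma_h$ is determined by $(R,E_1,I)$. The hyperplanes are independent of the $\omega$'s. Hence the double sum differs from $\langle\hat U_u,\hat U_v\rangle$ by at most $2\cdot\pi\delta/2$ in expectation. Taking the positive part does not increase the error, since $\sigma_h\ge\beta$. With \eqref{eqn:landmarks} and $\delta\le1/16$,
\[
\E_R|\tilde\sigma_h-\sigma_h|\le4\delta+4\delta^2+\pi\delta\le8\delta .\qedhere
\]
\end{proof}

\section{Technical lemmas and theorems}

\begin{theorem}[Hardness of Max-Cut \cite{kkmo,moo}]
\label{thm:kkmo}
Assume the Unique Games Conjecture. For every sufficiently small constant $\epsilon>0$, it is NP-hard to distinguish multigraphs in which some cut misses at most an $\epsilon$ fraction of the edges from those in which every cut misses more than a $\sqrt\epsilon/2$ fraction.
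\end{theorem}

\begin{theorem}[Correlation clustering on general graphs \cite{cgw,demaine}]
\label{thm:logn}
Given a labelled multigraph on $r$ vertices, one can find in polynomial time a clustering whose loss is $O(\log(2r))$ times the minimum.
\end{theorem}

\begin{theorem}[Product multicommodity flow \cite{lr}]
\label{thm:lr}
There is a constant $c_0\ge1$ with the following property. Given $\eta>0$ and a multigraph with nonnegative integer vertex weights $\pi$ of total $b\ge1$, a deterministic polynomial-time algorithm finds one of the following.
\begin{enumerate}
\item A flow that sends $\pi(x)\pi(x')/b$ units from $x$ to $x'$ for every ordered pair, and puts at most $\eta$ units on each edge.
\item A partition $(X_1,X_2)$ of the vertices with $1\le\pi(X_1)\le\pi(X_2)$ and at most $c_0\log_2(2b)\,\pi(X_1)/\eta$ edges between the parts.
\end{enumerate}
\end{theorem}

\begin{theorem}[Euclidean partitions \cite{ccggp}]
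\label{thm:ccggp}
Given finitely many points in $\mathbb R^k$ and $\Delta>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ that separates any two points $w,w'$ with probability $O(\sqrt k\,\|w-w'\|/\Delta)$.
\end{theorem}

\begin{lem}
\label{lem:euclid}
Given finitely many points in a Euclidean space and $\beta\in(0,1/2]$, one can sample in polynomial time a partition with the following properties. Any two points $w,w'$ are separated with probability $O(\sqrt{\log(1/\beta)})\,\|w-w'\|$. If $\|w-w'\|\ge1/2$, they lie in the same part with probability at most $\beta$.
\end{lem}
\begin{proof}
Let $\Gamma$ be a matrix with $k$ rows and independent Gaussian entries of mean $0$ and variance $1/k$. For every nonzero vector $v$ we have $\E\|\Gamma v\|\le\|v\|$. The chi-squared tail bound gives $\Prob[\|\Gamma v\|\le\|v\|/2]\le\exp(-\Omega(k))$, which is at most $\beta$ for some $k=O(\log(1/\beta))$. Apply Theorem~\ref{thm:ccggp} to the projected points with $\Delta=1/4$.
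\end{proof}

\end{document}
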